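# Unstable Modes and the Shapes of Attractors in Symmetric Threshold-Linear Networks

Claude

*Autonomous unpublished manuscript*

A recurrent circuit can remember a continuous variable by resting on a continuum of steady states, such as a ring or a torus. For symmetric threshold-linear networks, it is known when the set of stable steady states can be disconnected, and many particular attractors have been engineered. These results do not say which shapes are possible for a given amount of instability in the connections.

We show that for symmetric networks that converge for all inputs, the answer is governed by the number $k$ of eigenvalues of the weight matrix that exceed one. Up to homotopy, the possible sets of stable steady states are exactly the nonempty compact polyhedra in $\mathbb R^k$. When no eigenvalue equals one, a nonempty compact polyhedron occurs, up to piecewise linear homeomorphism, if and only if it has a piecewise linear embedding in $\mathbb R^k$. Every nonempty compact zero set of a feedforward circuit with $k$ inputs and $m$ rectifiers is realized by a purely inhibitory network with $2(k+m)+7$ neurons, $k$ such eigenvalues, and no spurious stable states. With the weights held fixed, some input produces a $j$-dimensional hole in a sublevel set of the energy if and only if $j<k$. This last criterion also holds for sigmoidal neurons of maximal slope one.

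## 1 Introduction

The shape of a set of persistent activity patterns determines what a neural circuit can remember. Isolated points can store categories, a ring can store an angle, and a torus can store a position modulo a lattice. Rings and tori have both been observed in the brain (Gardner et al., 2022; Khona & Fiete, 2022). One would therefore like to know which shapes a recurrent network can have, and what each shape demands of the synapses.

Hahnloser, Seung, and Slotine (2003) settled the first question of this kind. They showed that the stable steady states of a convergent symmetric threshold-linear network form a disconnected set for some input exactly when the weight matrix has an eigenvalue above one. Later theory has concentrated on which groups of neurons can be active together (Curto, Degeratu, & Itskov, 2013; Curto & Morrison, 2016). A separate literature constructs manifold attractors using symmetry, low-rank connectivity, learning, or distance-dependent kernels, usually in a large-network limit or approximately (Ben-Yishai, Lev Bar-Or, & Sompolinsky, 1995; Beiran et al., 2021; Darshan & Rivkind, 2022; Claudi, Chandra, & Fiete, 2025). Exact rings exist in very small networks (Noorman et al., 2024). Here we give conditions that are both necessary and sufficient, for finite networks and arbitrary compact polyhedra.

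There are three main theorems, all about convergent symmetric networks. We call an eigenvector of the weight matrix with eigenvalue above one an *unstable mode*. The first theorem fixes the weights and varies the input. It says that a low-energy region can have a $j$-dimensional hole if and only if there are more than $j$ unstable modes. The known equivalence between instability and disconnected attractors is the case $j=0$.

The second theorem is a construction. A feedforward circuit of rectifiers, of any depth, that defines a nonempty compact set in $\mathbb R^k$ can be converted into a symmetric inhibitory network whose stable steady states are an exact copy of that set. The conversion costs two neurons per rectifier and only $k$ unstable modes. Its main difficulty is to exclude spurious stable states. The weights are finely tuned, and we give no guarantee on the size of the basins of attraction.

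The third theorem shows that this construction exhausts the possibilities, up to homotopy in general and up to homeomorphism for compact stable sets of nonsingular networks. Thus the number of unstable modes needed for an attractor is an embedding dimension. A ring needs two, a torus three, and a Klein bottle four.

The appendix extends the first theorem to saturating neurons, for which Hahnloser et al. (2003) reported having no input-independent results.

## 2 Network Equations and Stable States

We study $N$ neurons obeying

$$\dot x+x=[b+Wx]^+, \tag{2.1}$$

where $W$ is symmetric, $[u]^+=\max(u,0)$, and the state lies in the orthant $x\ge0$. Put $A=I-W$. Outside the appendix we always assume that $A$ is *copositive* in the strict sense: $x^TAx>0$ for all nonzero $x\ge0$. This is equivalent to convergence for all inputs (Hahnloser et al., 2003, theorem 1). The energy

$$L(x)=\tfrac12x^TAx-b^Tx$$

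is then radially unbounded on the orthant and nonincreasing along trajectories.

With $y=Ax-b$, equation 2.1 reads $\dot x=-\min(x,y)$, componentwise. Its fixed points are the Kuhn-Tucker points of $L$, given by $x\ge0$, $y\ge0$, and $x^Ty=0$.

**Definition 1.** *The index of a set $\sigma$ of neurons is the number of negative eigenvalues of the principal submatrix $A_\sigma$. The index $k$ of the set of all neurons is the number of unstable modes. The network is nonsingular if $A$ is.*

**Definition 2.** *For a given input, the stable set $S$ is the set of fixed points that are stable in the sense of Lyapunov. A well is a set $\{x\ge0:L(x)\le c\}$.*

A *compact polyhedron* is a finite union of convex polytopes, and PL abbreviates piecewise linear. We use two standard error bounds (Hoffman, 1952; Robinson, 1981).

**Lemma 1.** *(a) For a fixed matrix $B$, the nonempty sets $\{x\ge0:Bx=u\}$ are Lipschitz functions of $u$ in the Hausdorff distance. (b) Let $H:\mathbb R^n\to\mathbb R^q$ be continuous and piecewise affine, with finitely many pieces and at least one zero. On every bounded set, $\operatorname{dist}(x,H^{-1}(0))\le C\|H(x)\|$ for some constant $C$.*

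Our fixed points are typically not isolated, so the link between stability and energy requires an argument. We follow the method of Absil and Kurdyka (2006), using an error bound as in Luo and Tseng (1992).

**Lemma 2.** *(a) Any quadratic function takes finitely many values at its Kuhn-Tucker points on the orthant. (b) $S$ is the set of local minima of $L$ on the orthant. (c) $S$ is a nonempty finite union of relatively open polytopes, on each of which the set of active neurons is constant.*

**Proof.** (a) If two Kuhn-Tucker points $x,x'$ have the same support, then $L(x)-L(x')=\frac12(y+y')^T(x-x')=0$.

(b) By part a, all fixed points near a fixed point $x^*$ have energy $L(x^*)$. A trajectory that starts at lower energy cannot approach them, so it must leave a fixed neighborhood of $x^*$. Hence stable points are local minima.

Conversely, let $x^*$ be a local minimum and let $x\ge0$ be close to it. Put $r=\min(x,y)$ and $x^+=x-r$. Then $y-r\ge0$ and $(y-r)^Tx^+=0$, so

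$$-\dot L=y^Tr=\|r\|^2+(y-r)^Tx\ge\|r\|^2.$$

Let $\bar x$ be a fixed point nearest to $x$. Lemma 1b gives $\|x-\bar x\|\le C\|r\|$. Since $\bar x\ge0$, we also have $y^T(x^+-\bar x)\le r^T(x^+-\bar x)$. Therefore $e=L(x)-L(x^*)=L(x)-L(\bar x)$ satisfies

$$0\le e=y^T(x-\bar x)-\tfrac12(x-\bar x)^TA(x-\bar x)\le y^Tr+C'\|r\|^2\le-C''\dot e.$$

While $e>0$, it follows that $\|\dot x\|\le\sqrt{-\dot e}\le-\sqrt{C''}\,\dot e/\sqrt e$. If $e=0$, the state is a local minimum and does not move. Thus the trajectory has length at most $2\sqrt{C''e(0)}$ for as long as it remains near $x^*$. This proves stability.

(c) The global minimum exists, and the fixed points are bounded because they satisfy $x^TAx=b^Tx$. Those with prescribed supports of $x$ and $y$ form a relatively open polytope. A Kuhn-Tucker point is a local minimum if and only if $d^TAd\ge0$ for every $d$ with $d_i=0$ where $y_i>0$ and $d_i\ge0$ where $x_i=0$ (Majthay, 1971; Contesse, 1980). This condition depends only on the two supports. ∎

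## 3 Unstable Modes and Energy Wells

Let $U$ be a $k\times N$ matrix whose rows are an orthonormal basis of unstable modes. The energy is convex once $Ux$ is fixed. This observation is familiar in indefinite quadratic programming (Vavasis, 1992), and we need its topological consequence.

**Lemma 3.** *The map $U$ is a homotopy equivalence from any well onto its image, and from $S$ onto $U(S)$. If the network is nonsingular, $U$ is one-to-one on the fixed points.*

**Proof.** Write $A=A_+-U^T\Lambda U$, where $A_+$ is positive semidefinite and $\Lambda$ is positive diagonal. For $z$ in the image of the orthant, let $g(z)$ be the minimum of $L$ on the slice $\{x\ge0:Ux=z\}$, and let $M(z)$ be the set of minimizers.

By lemma 1a and radial unboundedness, $g$ is continuous and the sets $M(z)$ are locally bounded. Limits of minimizers are therefore minimizers. On a slice, $L$ equals $\frac12x^TA_+x-b^Tx$ plus a constant. Two minimizers thus differ by a vector $d$ with $A_+d=0$ and $b^Td=0$, and

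$$M(z)=\{x\ge0:\ Ux=z,\ A_+x=w(z),\ b^Tx=\beta(z)\}.$$

The functions $w$ and $\beta$ are locally bounded and have closed graphs, so they are continuous. By lemma 1a, $M(z)$ is continuous in the Hausdorff distance. Its point of least norm, $s(z)$, is then continuous as well. If $A$ is nonsingular, $Ud=0$ and $A_+d=0$ force $d=0$, so $M(z)$ is a single point.

Every fixed point $x$ belongs to $M(Ux)$, by convexity on the slice. This proves the last assertion.

A point $x\in M(z)$ is a local minimum of $L$ exactly when $z$ is a local minimum of $g$. One direction follows from $L(x')\ge g(Ux')$. For the other, if $z_n\to z$ and $g(z_n)<g(z)$, choose $x_n\in M(z_n)$ converging to $x$. Hence $S$ is a union of entire sets $M(z)$.

Finally, move each $x$ along the segment to $s(Ux)$. By convexity this motion preserves every well, and it also preserves $S$. Thus $s$ is a homotopy inverse of $U$ on these sets. ∎

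**Definition 3.** *A set has a $j$-dimensional hole if its reduced homology in degree $j$ is nonzero.*

**Theorem 1.** *Let $I-W$ be symmetric and copositive, and let $j\ge0$. These conditions are equivalent:*

1. *The network has more than $j$ unstable modes.*
2. *Some set of neurons has index exactly $j+1$.*
3. *For some input, there is a well with a $j$-dimensional hole.*

**Proof.**

- *From 1 to 2.* By eigenvalue interlacing, removing a neuron lowers the index by zero or one. The empty set has index zero.

- *From 2 to 3.* Let $\sigma$ have index $j+1$. Let $V\subset\mathbb R^\sigma$ be the negative eigenspace of $A_\sigma$, and let $P$ be the orthogonal projection of $\mathbb R^N$ onto $V$. Let $x^*$ be the indicator vector of $\sigma$. Choose $b_i=(Ax^*)_i$ on $\sigma$ and $b_i=(Ax^*)_i-K$ elsewhere, with $K\ge0$. For $x=x^*+d\ge0$,

  $$L(x)-L(x^*)=K\sum_{i\notin\sigma}d_i+\tfrac12d^TAd.$$

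  The well at level $L(x^*)$ shrinks as $K$ grows, so it lies in a ball independent of $K$. If $Pd=0$, then $d_\sigma^TA_\sigma d_\sigma\ge0$. Within that ball this gives $\frac12d^TAd\ge-C\sum_{i\notin\sigma}d_i$, with $C$ independent of $K$. Take $K>C$. Then $L(x)<L(x^*)$ implies $Pd\ne0$.

  For small $\epsilon>0$, the well at level $L(x^*)-\epsilon$ contains the $j$-sphere $\{x^*+d:d\in V,\ \frac12d^TAd=-\epsilon\}$. Projecting $d$ to $Pd$ and rescaling retracts the well onto this sphere. The well therefore has a $j$-dimensional hole.

- *From 3 to 1.* By lemma 3, a well is homotopy equivalent to a compact semialgebraic subset of $\mathbb R^k$. Such a set has no reduced homology in degrees $k$ and above. ∎

For $j=0$, condition 2 says that there is a forbidden set. Each component of a disconnected well contains a local minimum, and $L$ is constant on every component of $S$. So $S$ is disconnected too. Conversely, lemma 3 makes $S$ contractible when $k=0$. We recover theorem 2 of Hahnloser et al. (2003).

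Larger values of $j$ distinguish among forbidden sets. A set of index one can separate two regions of low energy. A set of index two can force such a region to wind around an obstacle, and a set of index three can make it enclose a cavity.

## 4 The Shapes of Stable Sets

We now let the weights vary and ask for a stable set of prescribed shape.

**Definition 4.** *A circuit with inputs $z\in\mathbb R^k$ and $m$ rectifiers computes $p_j=[\ell_j]^+$ for $j=1,\dots,m$, where $\ell_j$ is an affine function of $z,p_1,\dots,p_{j-1}$. Its output $f$ is an affine function of $z,p_1,\dots,p_m$.*

Every compact polyhedron is the zero set of a circuit. A convex polytope is the zero set of a sum of rectified affine functions, and unions are obtained from $\min(u,v)=u-[u-v]^+$.

**Theorem 2.** *Let $k\ge1$, and let $X\subset\mathbb R^k$ be the zero set of a circuit with $m$ rectifiers. Assume that $X$ is nonempty and compact. There is a symmetric network of $2(k+m)+7$ neurons with these properties:*

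1. *All weights are negative, and every neuron receives input $b_i=1$.*
2. *The network is copositive and nonsingular and has exactly $k$ unstable modes.*
3. *An affine map sends its stable set bijectively onto $X$.*

We encode each rectifier by a quadratic penalty with a slack variable, and we give the penalties rapidly decreasing weights. This device is adapted from Fearnley, Goldberg, Hollender, and Savani (2024), who also showed that such encodings can introduce spurious Kuhn-Tucker points. The new ingredient is a term that disconnects the circuit from the energy except very close to $X$.

**Proof.**

- *Encoding the circuit.* Place the origin at a vertex of the convex hull of $X$. The tangent cone there is pointed, so it lies in a simplicial cone. After a linear change of coordinates, $0\in X\subset\mathbb R^k_+$. Write $|z|=\sum_i z_i$ and choose $R>\max_X|z|$. Append two rectifiers, with $\ell_{m+1}=f$ and $\ell_{m+2}=|z|-R$.

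  Give each rectifier two nonnegative variables $p_j,n_j$, and regard $v=(z,p,n)$ as a free point of an orthant. Define

  $$E_0(v)=\sum_{j=1}^{m+2}\omega_j\left[(p_j-n_j-\ell_j)^2+2p_jn_j\right],\qquad F(v)=p_{m+1}+n_{m+1}+p_{m+2}.$$

  The $j$th summand has Hessian $2\omega_jI$ in $(p_j,n_j)$ and involves no later pair. Eliminating this pair changes the Hessian in the earlier pairs by $O(\omega_j)$. We can therefore choose the $\omega_j>0$ successively so that $E_0$ has a positive definite Hessian in $(p,n)$.

  Let $v^*(z)$ be the exact run of the circuit, with $p_j=[\ell_j]^+$ and $n_j=[-\ell_j]^+$. On the orthant, $E_0\ge0$, with equality exactly when $v=v^*(z)$. Also,

  $$F(v^*(z))=|f(z)|+[\,|z|-R\,]^+. \tag{4.1}$$

  The common zeros of $E_0$ and $F$ therefore form the set $Z=v^*(X)$.

- *The disconnecting term.* For $F,\gamma\ge0$, define the continuously differentiable function

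  $$\Psi(F,\gamma)=\begin{cases}F^2,&F\le\gamma,\\ 2\gamma^2-(2\gamma-F)^2,&\gamma\le F\le2\gamma,\\ 2\gamma^2,&F\ge2\gamma.\end{cases}$$

  It is nonnegative, vanishes exactly when $F\gamma=0$, and satisfies $0\le\Psi_F\le2F$. Two further neurons implement it, because

  $$\Psi(F,\gamma)=\min_{a,a'\ge0}\left[F^2+2a^2-4a(F-\gamma)+(a'+F-2\gamma)^2\right]. \tag{4.2}$$

  The unique minimizers are $a=[F-\gamma]^+$ and $a'=[2\gamma-F]^+$.

  Set $\gamma=\eta|z|$ and $E=E_0+\mu\Psi(F,\gamma)$. Fix $\mu>0$ so small that $E_0$ plus $\mu$ times the bracket in equation 4.2 has a positive definite Hessian in $(p,n,a,a')$. The preceding elimination argument allows this, and the choice does not depend on $\eta$. Since $0\in X$, the zero set of $E$ is $Z$ for every $\eta>0$.

- *There are no spurious minima.* We claim that for small $\eta$, every local minimum $v$ of $E$ on the orthant belongs to $Z$. Below, $C$ denotes constants independent of $v$ and $\eta$.

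  Add the first-order inequalities in the variables $(p,n)$ for $E$ at $v$ and for $E_0$ at $v^*(z)$. Strong convexity gives

  $$\|v-v^*(z)\|\le C\Psi_F\le2CF. \tag{4.3}$$

  Suppose first that $F\ge2\gamma$. Then $\Psi_F=0$, so $v=v^*(z)$ and $\nabla_zE_0(v)=0$. The Kuhn-Tucker conditions give $0=z^T\nabla_zE=4\mu\gamma^2$. Hence $z=0$ and $v\in Z$.

  Suppose from now on that $F<2\gamma$. Equations 4.1 and 4.3 give $|z|-R\le C\eta|z|$, so $|z|\le2R$ for small $\eta$. Thus $F\le4R\eta$, and $v$ lies in a compact set independent of $\eta$.

  Let $J$ be the set of zero coordinates of $v$. Consider the piecewise affine map

  $$H_J(u)=\bigl(u-v^*(z(u)),\ F(u),\ u_J\bigr),$$

  where $z(u)$ is the $z$-part of $u$. Its zeros are the points of $Z$ that vanish on $J$, and $\|H_J(v)\|\le CF$. A map $H_J$ without zeros is bounded away from zero on our compact set, and there are finitely many $J$. So for small $\eta$ the present map has a zero. Lemma 1b supplies a point

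  $$\bar v\in Z,\qquad\bar v_J=0,\qquad\|v-\bar v\|\le CF. \tag{4.4}$$

  If $F\le\gamma$, then $v$ is a Kuhn-Tucker point of the quadratic $E_0+\mu F^2$, which does not depend on $\eta$. By equation 4.4, its value at $v$ is at most $C\eta$. By lemma 2a this value is zero for small $\eta$, so $v\in Z$.

  It remains to exclude $\gamma<F<2\gamma$. Because $\bar v_J=0$, the line $v(t)=\bar v+t(v-\bar v)$ stays in the orthant for $0\le t\le1$ and slightly beyond. Along it, $E_0=\alpha t+\beta t^2$, where $\alpha\ge0$ because $E_0\ge0$. Also $F(v(t))=tF$, and $\gamma$ has a constant slope $\delta$ with $|\delta|\le C\eta F$. For $\psi(t)=E(v(t))$, we find

  $$\psi'(1)=\alpha+2\beta+\mu\left[4\delta(F-\gamma)+2F(2\gamma-F)\right],$$

  $$\psi''(1)=2\beta+\mu\left[-2F^2+8\delta F-4\delta^2\right].$$

  Therefore $\psi''(1)-\psi'(1)\le\mu(-2F^2+12|\delta|F)<0$ for small $\eta$. A local minimum requires $\psi'(1)=0$ and $\psi''(1)\ge0$. This contradiction proves the claim, and we fix such an $\eta$.

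- *Counting unstable modes.* Add nonnegative variables $q_1,\dots,q_k$, and define the quadratic

  $$Q=E_0+\mu\left[F^2+2a^2-4a(F-\gamma)+(a'+F-2\gamma)^2\right]+K\sum_iq_i(q_i+2z_i).$$

  It has $2(k+m)+6$ variables. For fixed $v\ge0$ it is strictly convex in $(a,a',q)$, with minimum $E(v)$ and a minimizer that is continuous in $v$. So the local minima of $Q$ on the orthant are exactly its zeros, and $z$ maps them bijectively onto $X$.

  The Hessian of $Q$ is positive definite in the variables other than $z$. Its Schur complement in $z$ is a fixed matrix minus $2KI$. For large $K$, the Hessian is therefore nonsingular with exactly $k$ negative eigenvalues.

  The homogeneous quadratic part of $Q$ is copositive. To see this, note that it is given by the same formula with the constants deleted from all $\ell_j$, so it is nonnegative on the orthant. At a zero, the circuit without constants runs exactly, and $F\gamma=0$. In that circuit $F\ge p_{m+2}=|z|$, so $z=0$. All other variables then vanish as well.

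- *Making the network inhibitory.* Let $u$ collect the variables of $Q$. By copositivity, there is a $\rho$ such that $u^T\nabla Q>0$ whenever $u\ge0$ and $\sum u_i\ge\rho$. Restricting $Q$ to $\sum u_i\le\rho$ therefore neither adds nor removes local minima.

  Introduce one more variable by setting $\xi=(u/\rho,\,1-\sum u_i/\rho)$. On the hyperplane $\mathbf 1^T\xi=1$, write $Q=\xi^TB\xi$ with $B$ symmetric. Define

  $$A=B+\lambda\mathbf 1\mathbf 1^T,\qquad b=\mathbf 1.$$

  For large $\lambda$, every entry of $A$ exceeds one. Then $A$ is copositive and every entry of $W=I-A$ is negative.

  On $\mathbf 1^\perp$, the form $A$ is nondegenerate with $k$ negative eigenvalues. The $A$-orthogonal complement of this subspace is a line independent of $\lambda$, on which the form is positive for large $\lambda$. This gives property 2.

  Finally, for $\xi$ in the simplex, $L(t\xi)=\frac12t^2(Q+\lambda)-t$. Its minimum over $t\ge0$ is $-1/(2Q+2\lambda)$, attained at $t=1/(Q+\lambda)$. This minimum increases with $Q$. Hence the local minima of $L$ are the points $\xi/\lambda$ with $Q=0$, and lemma 2b gives property 3. ∎

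The construction and lemma 3 together yield the classification.

**Theorem 3.** *Let $k\ge0$, and let $X$ be a nonempty compact polyhedron. These conditions are equivalent:*

1. *$X$ has a PL embedding in $\mathbb R^k$.*
2. *$X$ is PL homeomorphic to the stable set of a nonsingular symmetric network with negative weights, uniform positive input, and $k$ unstable modes.*
3. *$X$ is PL homeomorphic to the stable set, for some input, of a nonsingular symmetric copositive network with $k$ unstable modes.*

*Moreover, the homotopy types of stable sets of symmetric copositive networks with $k$ unstable modes, singular or not, are exactly the homotopy types of nonempty compact polyhedra in $\mathbb R^k$.*

**Proof.**

- *From 1 to 2.* Apply theorem 2. For $k=0$, use one neuron with $W=-1$ and $b=1$.

- *From 2 to 3.* Negative weights make $A$ copositive.

- *From 3 to 1.* By lemma 3, the linear map $U$ is one-to-one on $S$.

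- *Homotopy types.* We have already realized every nonempty compact polyhedron in $\mathbb R^k$. Conversely, $S$ is homotopy equivalent to $U(S)$, which is a finite union of relatively open polytopes by lemma 2c. Triangulate its closure so that $U(S)$ is a union of open simplices. This union deformation retracts onto the subcomplex of the barycentric subdivision spanned by the barycenters of those simplices. That subcomplex is a compact polyhedron in $\mathbb R^k$. ∎

Nonsingularity is needed for the embedding statement. Two neurons with $A=\mathbf 1\mathbf 1^T$ and $b=\mathbf 1$ have a line attractor and no unstable mode. By lemma 3, such zero modes only replace points of $U(S)$ by convex sets.

The construction also determines the number of neurons up to a constant factor.

**Corollary 1.** *Let $X$ be a nonempty connected compact polyhedron. Let $c(X)$ be the least value of $k+m$, with $k\ge1$, over circuits whose zero set is PL homeomorphic to $X$. Let $N(X)$ be the least size of a symmetric copositive network with a stable set PL homeomorphic to $X$. Then*

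$$\frac{c(X)-1}{3}\le N(X)\le2c(X)+7.$$

**Proof.** The upper bound is theorem 2. A connected stable set has constant energy, so it is the set of global minima. At fixed points $L=-\frac12b^Tx$. Thus, for a suitable $\beta$, the stable set is the zero set of

$$\sum_i\left|x_i-[b_i+(Wx)_i]^+\right|+|b^Tx-\beta|.$$

Since $|t|=2[t]^+-t$, this is a circuit with $N$ inputs and $2N+1$ rectifiers. ∎

## 5 Examples: Rings, Spheres, and Surfaces

Theorem 3 gives the following least numbers of unstable modes. They are the same whether the stable set is required to be homeomorphic or only homotopy equivalent to the given space.

| Stable set | Least number of unstable modes |
|---|---|
| Finite set of at least two points | 1 |
| Ring | 2 |
| Closed orientable surface of any genus | 3 |
| Klein bottle or projective plane | 4 |
| Sphere or torus of dimension $d\ge1$ | $d+1$ |

The upper bounds come from the usual embeddings. For the lower bounds, a closed $d$-manifold has nonzero homology modulo two in degree $d$, and no compact polyhedron in $\mathbb R^d$ does. A closed nonorientable surface has torsion in its second integral cohomology, which Alexander duality excludes for compact polyhedra in $\mathbb R^3$ (Hatcher, 2002).

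Shape also sets an absolute limit on how small a network can be.

**Corollary 2.** *If the stable set of a symmetric copositive network has dimension $d\ge1$, then $N\ge k+d+1$. If it is a closed $d$-manifold, then $N\ge2d+2$. The sphere attains this bound.*

**Proof.** Take a $d$-dimensional cell from lemma 2c, with active set $\sigma$. Stability makes $A_\sigma$ positive semidefinite, so $|\sigma|\le N-k$. The cell satisfies $A_\sigma x_\sigma=b_\sigma$ with $A_\sigma\ne0$, so $d\le|\sigma|-1$. A closed manifold has $k\ge d+1$, which gives the second bound.

For the sphere, group $2d+2$ neurons into pairs. Let $\Pi$ be the permutation matrix that exchanges partners, and take $A=\mathbf 1\mathbf 1^T+\Pi$ and $b=\mathbf 1$. Every pair is forbidden. On a set containing no pair, $L=\frac12(\mathbf 1^Tx-1)^2-\frac12$. The stable states are therefore those with total activity one and no active pair. They form the boundary of a cross-polytope, which is a $d$-sphere. ∎

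Noorman et al. (2024) found exact rings with as few as four neurons in a closely related model. Corollary 2 shows that no symmetric copositive network of the form 2.1 can do with fewer.

The sphere network is of the type studied by Motzkin and Straus (1965). With a general adjacency matrix in place of $\Pi$, it realizes any flag complex. That approach spends a neuron on every vertex and gives no control of $k$, whereas theorem 2 can be exponentially more economical.

For example, the $m$th iterate of $T(t)=4[t]^+-2t-1$ uses $m$ rectifiers and has $2^m$ zeros. The points of $[-1,1]^2$ at which either coordinate is such a zero form a grid with $(2^m-1)^2$ independent loops. This grid is the whole stable set of a network with $4m+O(1)$ neurons and two unstable modes. The richness of quadratic programs with few negative eigenvalues was already evident in the hardness theorem of Pardalos and Vavasis (1991).

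## 6 Discussion

In the theory of permitted and forbidden sets, instability allows a network to choose among memories. We have found that the amount of instability also has a geometric meaning. The unstable modes span a space into which the topology of the stable set must fit, and every nonempty compact polyhedron that fits can be realized. Additional neurons can supply more components and more loops, but they cannot substitute for a missing unstable mode.

This yields a test that does not depend on the details of a model. If a convergent symmetric threshold-linear circuit maintains a torus of stable states, its weight matrix must have at least three eigenvalues above one. No translation invariance, low-rank structure, or large-network limit is assumed. Theorem 1 also applies to the symmetric Lotka-Volterra equations, since they have the same energy (Hahnloser et al., 2003).

The results have limits. The networks of theorem 2 use finely tuned weights spanning many scales, and most of their memories may have narrow basins. Exact continua of fixed points are in general destroyed by perturbations, although slow attracting manifolds can survive (Ságodi, Martín-Sánchez, Sokół, & Park, 2024). We have not shown that a learning rule can find these networks. For singular networks and for noncompact stable sets, our classification is only up to homotopy. It would be valuable to know how many neurons a shape requires when the precision of the synapses and the width of the basins are also prescribed.

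## Appendix: Saturating Neurons

Replace equation 2.1 by $\dot x+x=\phi(b+Wx)$ on the open unit cube. Assume that $\phi$ is a continuously differentiable bijection from $\mathbb R$ to $(0,1)$, with $\phi'>0$, $\sup\phi'=1$, and $\phi'(u)\to0$ as $u\to-\infty$. The matrix $W$ is symmetric, and copositivity is no longer needed.

The energy of Hopfield (1984) can be written

$$L(x)=\tfrac12x^TAx-b^Tx+\sum_ih(x_i),\qquad h'(t)=\phi^{-1}(t)-t.$$

Here $h''\ge0$ and $\inf h''=0$. As $t\to0$, we have $h''(t)\to\infty$ and $h'(t)\to-\infty$. In this appendix, a well is an open set $\{x\in(0,1)^N:L(x)<c\}$.

**Theorem 4.** *Under these assumptions, let $W$ have $k$ eigenvalues above one. Every well is homotopy equivalent to an open subset of $\mathbb R^k$. For $j\ge0$, some input has a well with a $j$-dimensional hole if and only if $j<k$.*

**Proof.** The map $U$ sends a well onto an open set, with convex fibers. Each point $x$ of the well gives a local section $z\mapsto x+U^T(z-Ux)$. A partition of unity combines these into a global section, and motion along segments makes it a homotopy inverse. In particular, there are no holes of dimension $k$ or more.

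Now let $j<k$, and choose a minimal set $\sigma$ of index $j+1$. The matrix $A_\sigma$ is nonsingular, since deleting a neuron in the support of a null vector would preserve the index. Let $V_-$ and $V_+$ be its negative and positive eigenspaces, and let $\kappa>0$ be the least absolute value of its eigenvalues.

Choose $\theta$ with $h''(\theta)<\kappa$. Let $x^*$ equal $\theta$ on $\sigma$ and $\epsilon$ elsewhere, and choose the input that makes $x^*$ a critical point. Then

$$L(x^*+d)-L(x^*)=\tfrac12d^TAd+\sum_iD_i,$$

where $D_i=h(x_i^*+d_i)-h(x_i^*)-h'(x_i^*)d_i\ge0$. This difference is negative on a small sphere in $V_-$.

If instead $d_\sigma\in V_+$, completing the square gives $\frac12d^TAd\ge-K\sum_{i\notin\sigma}d_i^2$, with $K$ independent of $\epsilon$. We claim that $D_i\ge Kd_i^2$ for all $i\notin\sigma$ when $\epsilon$ is small. Choose $\delta\in(0,1)$ with $h''\ge2K$ on $(0,\delta]$, and take $\epsilon<\delta/2$. The claim then holds for $x_i\le\delta$. For $x_i\ge\delta$,

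$$D_i\ge\tfrac\delta2\left[h'(\delta/2)-h'(\epsilon)\right],$$

which exceeds $K$ for small $\epsilon$. Since $|d_i|<1$, the claim follows.

Thus every point of the well $L<L(x^*)$ has a nonzero component of $d$ in $V_-$. Projecting onto $V_-$ and rescaling retracts this well onto the small $j$-sphere. ∎
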